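\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}

\title{A Variational Principle for Highly Robust Solutions of Convex Multi-Objective Programs in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A highly robust solution of an uncertain multi-objective problem is efficient in every scenario. Such solutions are known to be properly efficient under mild assumptions, but they often fail to exist. This paper shows that, for convex problems, an arbitrarily small change of the objectives removes the gap between the two notions. Consider any finite number of convex Lipschitz objectives on a bounded closed convex subset of a Hilbert space, with objective-wise linear uncertainty. We construct a perturbation of arbitrarily small Lipschitz constant such that every properly efficient solution of the perturbed problem is highly robust. The radius of robustness is independent of the dimension and of the feasible set, and it is uniform over the solutions with a given bound on trade-offs. Consequently, the perturbed problem has a highly robust solution for every positive weight vector, and these solutions, together with the other highly robust ones, are dense in its efficient set. The perturbed objectives need not be convex. The proof rests on a parametric form of Ekeland's principle in which the perturbation has a small Lipschitz constant in both the decision and the parameter. An example shows that convexity of the original objectives cannot be omitted.
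\end{abstract}

\section{Introduction}\label{section1}

Decisions in engineering, finance and management are usually judged by several conflicting criteria, and the data defining these criteria are rarely known exactly. A solution that is efficient for the estimated data may be dominated for the true data. Robust optimization, which goes back to Soyster \cite{soy} and is presented in \cite{ben}, addresses this difficulty by considering a whole set of scenarios.

Several notions of robustness are available for Multi-objective Optimization Problems (MOPs). Worst-case and set-based robustness were studied by Ehrgott et al. \cite{ehr} and by Bokrantz and Fredriksson \cite{bok}. Georgiev et al. \cite{geo-l} and Zamani et al. \cite{zam} studied solutions that stay efficient under small linear perturbations. We refer to Ide and Sch\"obel \cite{ide} for a comparison of many such notions.

The subject of this paper is high robustness, which requires efficiency in every scenario. It appears in the work of Bitran \cite{bit} as necessary efficiency and received its present name in \cite{ide}. Dranichak and Wiecek \cite{dra} treated linear problems, and Goberna et al. \cite{gob} bounded the size of the uncertainty under which a convex problem has a highly robust solution. Rahimi and Soleimani-damaneh \cite{rah} considered nonsmooth nonconvex problems in Banach spaces. Besides giving optimality conditions, they showed that, for ball uncertainty, high robustness amounts to isolated efficiency, and that under suitable assumptions it implies proper efficiency.

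The weakness of the concept is existence. Isolated efficiency is a linear growth condition, and a smooth, strongly convex problem may have no isolated efficient solution at all. Small linear changes of the objectives do not repair this (Example \ref{ex1}). It is therefore natural to ask how far a given problem is from one in which highly robust solutions represent all of its trade-offs.

For one objective, Ekeland's principle \cite{eke} gives the answer: a perturbation with arbitrarily small Lipschitz constant creates a sharp, hence highly robust, minimizer. The vector versions of Loridan \cite{lor} and Tammer \cite{tam} (see also \cite{gop}) attach a perturbation to one point. An MOP with $p$ objectives, however, has in general a $(p-1)$-parameter family of solutions, and one perturbation has to serve all of them. Parametric variational principles were obtained by Georgiev \cite{geo}, Vesel\'y \cite{ves}, and Deville and Proch\'azka \cite{dev}. They produce minimizers and perturbations that depend continuously on a parameter. For high robustness we need more: the minimizers must be uniformly sharp, and the perturbation must have a small Lipschitz constant in the parameter as well as in the decision.

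We prove such a principle and apply it to MOPs. Let the feasible set be a bounded closed convex subset of a Hilbert space, and let the $p$ objectives be convex and $L$-Lipschitz. For every $\varepsilon\in(0,1]$, our main result (Theorem \ref{main}) provides $\varepsilon L$-Lipschitz perturbations of the objectives after which the properly efficient solutions and the highly robust solutions coincide. A solution whose trade-offs are bounded by $M$ withstands all linear perturbations of norm less than $rL/(M+2)$, where $r>0$ depends only on $p$ and $\varepsilon$. Thus the implication from high robustness to proper efficiency in \cite{rah} can be reversed arbitrarily close to every problem of this class. To the best of our knowledge, this is new already in Euclidean spaces. The perturbed objectives need not be convex, and the constant $r$ given by the proof is very small.

The remaining sections are arranged as follows. Section \ref{section2} fixes the notation. Section \ref{section3} recalls highly robust solutions and illustrates the existence problem. The parametric variational principle is established in Section \ref{section4}. Section \ref{section5} contains the main result, its consequences, and a discussion of its assumptions.

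\section{Preliminaries}\label{section2}

Unless otherwise stated, all spaces are real Hilbert spaces, identified with their duals. Products carry the Hilbert norm. For $z\in\R^p$, we write $\max z$ and $\min z$ for the largest and the smallest component, and $\osc z:=\max z-\min z$.

We use standard facts of convex analysis; see \cite{bau}. A continuous convex function attains its minimum on a nonempty bounded closed convex set. If $W$ is proper, lower semicontinuous and convex, and $h>0$, then for each $z$ there is exactly one point $w=J_h(z)$ with $z-w\in h\,\partial W(w)$. The resolvent $J_h$ satisfies
\begin{equation}\label{firm}
\|J_h(z)-J_h(z')\|^2\le\langle J_h(z)-J_h(z'),z-z'\rangle .
\end{equation}

Let $\varphi:C\to\R$, where $C\subseteq X$, and let $\delta\ge0$ and $r>0$. A point $\bar x\in C$ is a \emph{$\delta$-Ekeland point} of $\varphi$ if
$$\varphi(\bar x)\le\varphi(x)+\delta\|x-\bar x\|,\qquad\forall x\in C,$$
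and an \emph{$r$-sharp minimizer} of $\varphi$ if
$$\varphi(x)\ge\varphi(\bar x)+r\|x-\bar x\|,\qquad\forall x\in C.$$
Every $r$-Ekeland point $\bar x$ of $\varphi$ is an $r$-sharp minimizer of $\varphi+2r\|\cdot-\bar x\|$.

\begin{lemma}\label{lem-sharp}
Let $\bar x$ be an $r$-sharp minimizer of $\varphi$, and let $x'$ be a $\delta$-Ekeland point of $\varphi'$ with $0\le\delta\le r/2$. If $|\varphi-\varphi'|\le\nu$ on $C$, then $\|x'-\bar x\|\le4\nu/r$.
\end{lemma}
\begin{proof}
We have $r\|x'-\bar x\|\le\varphi(x')-\varphi(\bar x)\le\varphi'(x')-\varphi'(\bar x)+2\nu\le\delta\|x'-\bar x\|+2\nu$.
\end{proof}

Finally, we recall the solution concepts for the MOP
\begin{equation}\label{prb}
\min\ f(x)=(f_1(x),\ldots,f_p(x))\quad\text{s.t.}\quad x\in\Omega,
\end{equation}
where $p\ge2$, $\Omega\subseteq X$ and $f_i:\Omega\to\R$. Let $\bar x\in\Omega$ and put $\Delta(x):=f(x)-f(\bar x)$. The point $\bar x$ is \emph{weakly efficient} if $\max\Delta(x)\ge0$ for all $x\in\Omega$, and \emph{strictly efficient} if $\max\Delta(x)>0$ for all $x\in\Omega\setminus\{\bar x\}$. It is \emph{efficient} if $\max\Delta(x)>0$ whenever $\Delta(x)\ne0$. It is \emph{isolated efficient with constant} $\varrho>0$ if
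$$\max\Delta(x)\ge\varrho\|x-\bar x\|,\qquad\forall x\in\Omega,$$
and \emph{properly efficient with bound} $M>0$ if
\begin{equation}\label{proper}
-\min\Delta(x)\le M\max\Delta(x),\qquad\forall x\in\Omega.
\end{equation}
Condition \eqref{proper} is Geoffrion's bound on trade-offs \cite{geof}. Its validity for some $M$ is equivalent to Henig proper efficiency \cite{hen}, the notion used in \cite{rah}.

\section{Highly Robust Solutions and Proper Efficiency}\label{section3}

As a motivation, consider a planner who places a facility at $x\in\R^n$ and wants it close to two customers. The costs are the squared distances to the customers. An error in the position of a customer changes the corresponding cost by a linear term and a constant. The planner would like to offer a range of compromise locations, none of which becomes dominated when the true positions are revealed.

This leads to the model of \cite{gob,rah}. A scenario $u=(u_1,\ldots,u_p)\in X^p$ defines the problem
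$$(P_u):\qquad\min\ \big(f_1(x)-\langle u_1,x\rangle,\ldots,f_p(x)-\langle u_p,x\rangle\big)\quad\text{s.t.}\quad x\in\Omega.$$
If the constraints are uncertain too, $\Omega$ is the robust feasible set. It is closed and convex whenever the constraint functions are lower semicontinuous and convex in each scenario.

\begin{definition}\label{def-hr}
Let $\varrho>0$. A point $\bar x\in\Omega$ is a \emph{$\varrho$-highly robust} solution of \eqref{prb} if it is strictly efficient for $(P_u)$ whenever $\|u_i\|<\varrho$ for all $i$. It is \emph{highly robust} if this holds for some $\varrho>0$.
\end{definition}

The next proposition is essentially contained in \cite[Sections 3 and 5]{rah}; see also \cite{gin} for the relation between isolated and proper efficiency. We include the short proof.

\begin{proposition}\label{prop}
A point $\bar x\in\Omega$ is $\varrho$-highly robust if and only if it is isolated efficient with constant $\varrho$. In that case, if the $f_i$ are $L$-Lipschitz, $\bar x$ is properly efficient with bound $L/\varrho$.
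\end{proposition}
\begin{proof}
Let $x\in\Omega\setminus\{\bar x\}$. If $\bar x$ is isolated efficient and $\|u_i\|<\varrho$ for all $i$, then some $i$ satisfies $\Delta_i(x)\ge\varrho\|x-\bar x\|>\langle u_i,x-\bar x\rangle$. Conversely, take $u_i=\varrho'(x-\bar x)/\|x-\bar x\|$ for all $i$, where $0<\varrho'<\varrho$. High robustness gives $\max\Delta(x)\ge\varrho'\|x-\bar x\|$, and we let $\varrho'\uparrow\varrho$. Finally, $-\min\Delta(x)\le L\|x-\bar x\|\le(L/\varrho)\max\Delta(x)$.
\end{proof}

The planner's problem shows that the converse of the last assertion fails badly.

\begin{example}\label{ex1}
Let $n\ge2$, let $\Omega\subset\R^n$ be the closed ball of radius $2$ about the origin, and let $e$ be the first unit vector. Put $f_1(x):=\|x-e\|^2$ and $f_2(x):=\|x+e\|^2$. The efficient set is $\{ae:|a|\le1\}$, and its points with $|a|<1$ are properly efficient.

Add to the objectives any two functions with Lipschitz constant less than $2$. No boundary point of $\Omega$ is efficient, because both objectives decrease towards the origin. At an interior point where both objectives are differentiable, some unit vector has a nonpositive inner product with both gradients, so the point is not isolated efficient. Hence there is no highly robust solution, either before or after a small linear perturbation. Adding $\varepsilon\|x-\bar x\|$, as in Ekeland's principle, creates at most one.

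Now write $x=x_1e+x_\perp$ with $x_\perp\perp e$, and add $\varepsilon\|x_\perp\|$ to both objectives. The efficient set does not change, and at $\bar x=ae$ we get
$$\max\Delta(x)\ge2(1-|a|)\,|x_1-a|+\varepsilon\|x_\perp\|.$$
Thus all properly efficient solutions have become highly robust.
\end{example}

The last step of Example \ref{ex1} works because the efficient solution is a Lipschitz function of its objective values. In general this is false, and the perturbation must also move the efficient set. The next section provides the tool for doing so.

\section{A Parametric Variational Principle}\label{section4}

Let $F(x,t)$ be jointly convex and Lipschitz in a parameter $t\in\R^k$. We want a function $g(x,t)$, with small Lipschitz constants in both variables, such that every $F(\cdot,t)+g(\cdot,t)$ has a sharp minimizer with a common constant.

We first show that Ekeland points can be chosen in a Lipschitz way. This auxiliary result needs a proof, since Lipschitz selections cannot be taken for granted in infinite dimensions; see \cite{mes}. The graph of the selection is obtained as an invariant set of the flow that descends in the decision and ascends in the parameter. The method is Hadamard's graph transform \cite{had}, with a cone condition of the kind used for inertial manifolds \cite{mal}. The comparison of step sizes follows an idea of Crandall and Liggett \cite{cra}.

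\begin{theorem}\label{select}
Let $X$ and $B$ be Hilbert spaces, and let $C\subseteq X$ be nonempty, bounded, closed and convex. Let $\Phi:C\times B\to\R$ be continuous, convex, and $K$-Lipschitz in its second variable, where $K>0$. For every $\delta>0$ there is a $(2K/\delta)$-Lipschitz map $\zeta:B\to C$ such that $\zeta(\beta)$ is a $\delta$-Ekeland point of $\Phi(\cdot,\beta)$ for every $\beta\in B$.
\end{theorem}
\begin{proof}
After rescaling $\beta$, we may assume that $K=\delta/2$, and we look for a $1$-Lipschitz map. Choose $\mu>0$ with $\mu\|x\|\le K$ on $C$. Put $W(x,\beta):=\Phi(x,\beta)+\frac\mu2\|x\|^2$ for $x\in C$, and $W:=+\infty$ elsewhere. The added term is $K$-Lipschitz on $C$, so it suffices to find $K$-Ekeland points of $W(\cdot,\beta)$. If $(y,\sigma)\in\partial W(x,\beta)$ and $(y',\sigma')\in\partial W(x',\beta')$, then $\|\sigma\|\le K$ and
\begin{equation}\label{mono}
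\langle y-y',x-x'\rangle+\langle\sigma-\sigma',\beta-\beta'\rangle\ge\mu\|x-x'\|^2 .
\end{equation}

\emph{Step 1: a fixed step size.} Let $0<h\le1/\mu$, and let $\mathcal L$ be the set of $1$-Lipschitz maps from $B$ to $C$. For $\zeta\in\mathcal L$ and $\beta\in B$, consider the equation $(x,\gamma)=J_h(\zeta(\gamma),\beta)$, that is,
\begin{equation}\label{step}
\big(\zeta(\gamma)-x,\ \beta-\gamma\big)\in h\,\partial W(x,\gamma).
\end{equation}
By \eqref{firm}, the second component of $J_h(\cdot,\beta)$ is $\frac12$-Lipschitz. By the contraction principle, \eqref{step} has a unique solution $(x,\gamma)$. Define $(T\zeta)(\beta):=x$.

For $\zeta,\zeta':B\to C$, put
$$E(\zeta,\zeta'):=\sup_{\beta,\beta'\in B}\big(\|\zeta(\beta)-\zeta'(\beta')\|^2-\|\beta-\beta'\|^2\big).$$
Then $\|\zeta-\zeta'\|_\infty^2\le E(\zeta,\zeta')\le(\diam C)^2$, and $E(\zeta,\zeta)=0$ if and only if $\zeta\in\mathcal L$. For $\zeta\in\mathcal L$ we also have $E(\zeta,\zeta')\le2\|\zeta-\zeta'\|_\infty\diam C$.

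Apply \eqref{mono} to the solutions of \eqref{step} for $(\zeta,\beta)$ and $(\zeta',\beta')$, where $\zeta,\zeta'\in\mathcal L$. Using $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$, we obtain
$$(1+2h\mu)\|x-x'\|^2-\|\beta-\beta'\|^2\le\|\zeta(\gamma)-\zeta'(\gamma')\|^2-\|\gamma-\gamma'\|^2 .$$
Hence $E(T\zeta,T\zeta')\le E(\zeta,\zeta')/(1+2h\mu)$. It follows that $T$ maps $\mathcal L$ into itself, that $T$ is continuous for the uniform norm, and that its iterates converge uniformly. Let $\zeta_h\in\mathcal L$ be a fixed point.

By \eqref{step}, for each $\beta$ there is a pair $(y,\sigma)$ with
\begin{equation}\label{inv}
(y,\sigma)\in\partial W\big(\zeta_h(\beta),\beta-h\sigma\big),\qquad\zeta_h(\beta-h\sigma)=\zeta_h(\beta)+hy .
\end{equation}
Since $\zeta_h$ is $1$-Lipschitz, $\|y\|\le\|\sigma\|\le K$. Consequently,
\begin{equation}\label{approx}
W(\zeta_h(\beta),\beta)\le W(x,\beta)+K\|x-\zeta_h(\beta)\|+2hK^2,\qquad\forall x\in C .
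\end{equation}

\emph{Step 2: passing to the limit.} Put $q(x,\beta):=\|x\|^2-\|\beta\|^2$. Take $z=(x,\beta)$ on the graph of $\zeta_h$ and $z'=(x',\beta')$ on the graph of $\zeta_{h/2}$. We use \eqref{inv} once from $z$ and twice from $z'$. This gives subgradients $v=(y,\sigma)\in\partial W(w)$ and $v_j\in\partial W(w_j)$, $j=1,2$. Writing $(\bar y,\bar\sigma):=(v_1+v_2)/2$, the points
$$\hat z:=z+h(y,-\sigma),\qquad\hat z':=z'+h(\bar y,-\bar\sigma)$$
lie on the graphs of $\zeta_h$ and $\zeta_{h/2}$, respectively. Moreover,
$$\|w-z\|\le hK,\qquad\|w_j-z'\|\le2hK,\qquad\|v-v_j\|\le3K,$$
and the first component of $w-w_j$ is within $hK/2$ of $x-x'$. Thus \eqref{mono} yields
$$\langle z-z',v-v_j\rangle\ge\mu\Big(\tfrac12\|x-x'\|^2-\tfrac14h^2K^2\Big)-9hK^2 .$$
Expanding $q$ and using $h\mu\le1$, we get
\begin{align*}
q(\hat z-\hat z')&\ge q(z-z')+h\sum_{j=1}^2\langle z-z',v-v_j\rangle-4h^2K^2\\
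&\ge(1+h\mu)\,q(z-z')-23h^2K^2 .
\end{align*}
The left-hand side is at most $E(\zeta_h,\zeta_{h/2})$. Taking the supremum over $z$ and $z'$ gives $E(\zeta_h,\zeta_{h/2})\le23hK^2/\mu$. Hence, along $h=2^{-n}/\mu$, the maps $\zeta_h$ converge uniformly to some $\zeta\in\mathcal L$. Passing to the limit in \eqref{approx} completes the proof.
\end{proof}

Theorem \ref{select} alone does not give the desired principle. The function $2\delta\|x-\zeta(\beta)\|$ creates sharp minimizers and is small in $x$, but its Lipschitz bound in $\beta$ is $4K$, however small $\delta$ is. We therefore divide the parameter space into regions in which $K$ is effectively small, and treat the walls between these regions first, by induction on the number of parameters. The walls come from minimizing over one parameter, a device related to Zaj\'\i\v cek's description of the singular sets of convex functions \cite{zaj}.

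The perturbations constructed along the way are not convex in the parameter. The following definition retains enough convexity for the induction.

\begin{definition}\label{def-pen}
Let $D$ be a convex subset of a normed space, and let $\varepsilon>0$. A function $g:X\times D\to\R$ is an \emph{$\varepsilon$-penalty} if
$$g(x,\pi)=\Gamma(x,b(\pi)),$$
where $b$ is a $1$-Lipschitz map from $D$ to a Hilbert space $B$, and $\Gamma:X\times B\to\R$ is continuous, convex, and $\varepsilon$-Lipschitz in its second variable.
\end{definition}

An $\varepsilon$-penalty is convex in $x$ and $\varepsilon$-Lipschitz in $\pi$. For example, if $\xi:D\to X$ is $\Lambda$-Lipschitz and $c>0$, then $c\|x-\xi(\pi)\|$ is a $c\Lambda$-penalty, with $b=\xi/\Lambda$.

\begin{lemma}\label{lem-pen}
Let $\Gamma:X\times B_1\times B_2\to\R$ be continuous, convex, and $\varepsilon_j$-Lipschitz in the variable from $B_j$, where $\varepsilon_j>0$. If $b_j:D\to B_j$, $j=1,2$, are $1$-Lipschitz, then $\Gamma(x,b_1(\pi),b_2(\pi))$ is an $(\varepsilon_1+\varepsilon_2)$-penalty. In particular, so is the sum of an $\varepsilon_1$-penalty and an $\varepsilon_2$-penalty.
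\end{lemma}
\begin{proof}
Put $a_j:=(\varepsilon_j/(\varepsilon_1+\varepsilon_2))^{1/2}$. The map $(a_1b_1,a_2b_2)$ is $1$-Lipschitz. The function $\Gamma(x,\beta_1/a_1,\beta_2/a_2)$ is Lipschitz in $(\beta_1,\beta_2)$ with constant $(\varepsilon_1^2/a_1^2+\varepsilon_2^2/a_2^2)^{1/2}=\varepsilon_1+\varepsilon_2$.
\end{proof}

Now we can prove the principle. The order of the quantifiers matters: $\eta$ does not depend on $\delta$.

\begin{theorem}\label{principle}
Let $k\ge0$ be an integer and let $L,\varepsilon>0$. There is $\eta=\eta(k,L,\varepsilon)>0$ and, for every $\delta>0$, there is $r=r(k,L,\varepsilon,\delta)>0$ with the following property. Assume that
\begin{itemize}
\item[(i)] $C$ is a nonempty bounded closed convex subset of a Hilbert space $X$;
\item[(ii)] $F:C\times\R^k\to\R$ is continuous, convex, and $L$-Lipschitz in its second variable;
\item[(iii)] $D$ is a convex subset of a normed space, and $t:D\to\R^k$ is bounded and $1$-Lipschitz;
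\item[(iv)] $g_0$ is an $\eta$-penalty on $X\times D$.
\end{itemize}
Then there is an $\varepsilon$-penalty $g$, which is $\delta$-Lipschitz in $x$, such that for every $\pi\in D$ the function
$$F(\cdot,t(\pi))+g_0(\cdot,\pi)+g(\cdot,\pi)$$
has an $r$-sharp minimizer on $C$.
\end{theorem}
\begin{proof}
We use induction on $k$. The argument below includes the case $k=0$, in which $N=0$, Step 2 is empty, and the induction hypothesis is not used.

\emph{Step 1: the constants.} Put $\theta:=\varepsilon/(24k+7)$. Enumerate all pairs $(i,c)$ with $i\in\{1,\ldots,k\}$ and $c\in\theta\mathbb Z\cap[-L,L]$ as $(i_l,c_l)$, $l=1,\ldots,N$. Define, backwards,
$$\varepsilon_N:=\theta,\qquad\varepsilon_{l-1}:=\min\{\varepsilon_l/3,\ \eta(k-1,L,\varepsilon_l/3)\},\qquad\eta:=\varepsilon_0 .$$
Given $\delta$, define, forwards,
$$\delta_1:=\min\{\delta/4,\varepsilon_0\},\qquad r_l:=r(k-1,L,\varepsilon_l/3,\delta_l),\qquad\delta_{l+1}:=\min\{\delta_l/2,\ r_l/4\}.$$
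Then
\begin{equation}\label{const}
\delta_l\le\frac{\varepsilon_l}3,\qquad\sum_{l=1}^N\delta_l\le\frac\delta2,\qquad\sum_{m=l+1}^N\delta_m\le\frac{r_l}2,\qquad\sum_{l=1}^N\frac{2\varepsilon_l}3\le\theta .
\end{equation}
Finally, let $r>0$ be the largest number satisfying
\begin{equation}\label{rdef}
r\le\frac\delta4\qquad\text{and}\qquad r\le\frac{\theta\,r_l}{4(L+\theta)},\quad l=1,\ldots,N .
\end{equation}
Fix compact intervals $I_1,\ldots,I_k$ whose product $Q$ contains $t(D)$. The unit vectors of $\R^k$ are denoted by $e_1,\ldots,e_k$.

\emph{Step 2: the walls.} We construct $g_1,\ldots,g_N$ such that $G_l:=g_0+\cdots+g_l$ is an $\varepsilon_l$-penalty. Suppose that $G_{l-1}$ has been constructed, and write $(i,c)=(i_l,c_l)$.

Regard the $i$-th parameter as a decision variable. That is, apply the induction hypothesis on $C\times I_i\subseteq X\times\R$ to the function $F(x,s)-cs_i$, whose parameters are the other $k-1$ coordinates of $s$. As the given penalty we take $G_{l-1}$, which does not depend on $s_i$. We obtain an $(\varepsilon_l/3)$-penalty $\hat g_l$, which is $\delta_l$-Lipschitz in $(x,s_i)$, such that for every $\pi$ the function
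\begin{equation}\label{twin}
(x,\tau)\longmapsto F\big(x,t(\pi)+(\tau-t_i(\pi))e_i\big)-c\tau+G_{l-1}(x,\pi)+\hat g_l((x,\tau),\pi)
\end{equation}
has an $r_l$-sharp minimizer $(x_l(\pi),\tau_l(\pi))$ on $C\times I_i$. This function is Lipschitz in $\pi$, uniformly in $(x,\tau)$. By Lemma \ref{lem-sharp},
$$a_l(\pi):=\tau_l(\pi)-t_i(\pi)$$
is therefore continuous on $D$. Put
$$g_l(x,\pi):=\hat g_l\big((x,t_i(\pi)),\pi\big).$$
This function is $\delta_l$-Lipschitz in $x$. By Lemma \ref{lem-pen} and \eqref{const}, it is a $(2\varepsilon_l/3)$-penalty, and $G_l$ is an $\varepsilon_l$-penalty.

At the end, $G_N$ is a $\theta$-penalty, say $G_N(x,\pi)=\Gamma(x,b(\pi))$. Put
$$\Psi(x,s,\beta):=F(x,s)+\Gamma(x,\beta),\qquad\varphi_\pi(x):=\Psi(x,t(\pi),b(\pi)).$$
Compare the value of \eqref{twin} at $(x,t_i(\pi))$ with its minimum. Replacing $\tau_l$ by $t_i$ in $\hat g_l$ costs at most $\delta_l|a_l|\le\theta|a_l|$, and $G_N-G_l$ is $(r_l/2)$-Lipschitz in $x$ by \eqref{const}. Suppressing the argument $\pi$, we obtain, for all $l$ and all $x\in C$,
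\begin{equation}\label{wall}
\Psi(x,t,b)\ge\Psi(x_l,t+a_le_{i_l},b)-c_la_l-\theta|a_l|+\frac{r_l}2\|x-x_l\| .
\end{equation}
Let $Z$ be the set of all $\pi\in D$ with $a_l(\pi)=0$ for some $l$. For such $\pi$ and $l$, \eqref{wall} says that $x_l(\pi)$ is an $(r_l/2)$-sharp minimizer of $\varphi_\pi$. We denote this minimizer by $\xi(\pi)$.

\emph{Step 3: the regions between the walls.} For $\omega\in\{-1,1\}^N$, put
\begin{align*}
D_\omega&:=\{\pi\in D:\ \omega_la_l(\pi)>0\ \text{for all }l\},\\
\Sigma_\omega&:=\{\sigma\in[-L,L]^k:\ \omega_l(\sigma_{i_l}-c_l)\le\theta\ \text{for all }l\}.
\end{align*}
The sets $D_\omega$ partition $D\setminus Z$. Two points $\sigma,\sigma'\in\Sigma_\omega$ differ by at most $3\theta$ in each coordinate. Indeed, if $\sigma_i-\sigma_i'>3\theta$, then the interval $(\sigma_i'+\theta,\sigma_i-\theta)$ contains a multiple $c$ of $\theta$, and one of the two points violates the condition belonging to $(i,c)$.

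Choose $\sigma^\omega\in\Sigma_\omega$, or $\sigma^\omega:=0$ if this set is empty, and define
$$\Phi_\omega(x,s,\beta):=\min_{s'\in Q}\big\{\Psi(x,s',\beta)-\langle\sigma^\omega,s'\rangle+4k\theta\|s-s'\|\big\}.$$
This function is continuous and convex, and it is $(4k+1)\theta$-Lipschitz in $(s,\beta)$. Theorem \ref{select}, with $r$ in place of $\delta$, gives a Lipschitz map $\zeta_\omega$ of $r$-Ekeland points of $\Phi_\omega$. For $\pi\in D_\omega$, set $\xi(\pi):=\zeta_\omega(t(\pi),b(\pi))$. Since $(t,b)$ is $\sqrt2$-Lipschitz, $\xi$ is Lipschitz on $D_\omega$ with constant
$$\Lambda:=3(4k+1)\theta/r .$$

We claim that $\xi(\pi)$ is an $r$-Ekeland point of $\varphi_\pi$. For $k=0$ there is nothing to prove, so let $k\ge1$. Fix $\pi\in D_\omega$, write $\hat x:=\xi(\pi)$, and put
$$V(s):=\min_{x\in C}\big\{\Psi(x,s,b)+r\|x-\hat x\|\big\}.$$
The function $V$ is convex and $L$-Lipschitz on $\R^k$. Take $\sigma\in\partial V(t)$. Since $r\le r_l/2$, \eqref{wall} and the triangle inequality give
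$$\sigma_{i_l}a_l\le V(t+a_le_{i_l})-V(t)\le c_la_l+\theta|a_l|,\qquad l=1,\ldots,N .$$
Dividing by $|a_l|$, we find that $\sigma\in\Sigma_\omega$. In particular, $\|\sigma-\sigma^\omega\|\le3\sqrt k\,\theta<4k\theta$.

Let $s'$ attain the minimum that defines $\Phi_\omega(\hat x,t,b)$. The Ekeland property of $\hat x$ yields
\begin{equation}\label{eke}
\Psi(\hat x,s',b)-\langle\sigma^\omega,s'-t\rangle+4k\theta\|s'-t\|\le\Psi(x,t,b)+r\|x-\hat x\|,\qquad\forall x\in C .
\end{equation}
The minimum of the right-hand side is $V(t)$, whereas
$$\Psi(\hat x,s',b)\ge V(s')\ge V(t)+\langle\sigma,s'-t\rangle .$$
Therefore $(4k\theta-\|\sigma-\sigma^\omega\|)\,\|s'-t\|\le0$, and so $s'=t$. Now \eqref{eke} is precisely the claim.

\emph{Step 4: joining the regions.} We have defined $\xi:D\to C$, and each $\xi(\pi)$ is an $r$-Ekeland point of $\varphi_\pi$. Let $\pi\in D$ and $\pi'\in Z$, with $a_l(\pi')=0$. We have $|\varphi_\pi-\varphi_{\pi'}|\le(L+\theta)\|\pi-\pi'\|$ on $C$, and $r\le r_l/4$. Lemma \ref{lem-sharp} and \eqref{rdef} give
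$$\|\xi(\pi)-\xi(\pi')\|\le\frac{8(L+\theta)}{r_l}\|\pi-\pi'\|\le\Lambda\|\pi-\pi'\| .$$
If two parameters lie in different sets $D_\omega$, then the segment between them meets $Z$, because the functions $a_l$ are continuous. Splitting the segment at such a point, we conclude that $\xi$ is $\Lambda$-Lipschitz on all of $D$.

Finally, define
$$g(x,\pi):=\sum_{l=1}^Ng_l(x,\pi)+2r\|x-\xi(\pi)\| .$$
By Lemma \ref{lem-pen} and \eqref{const}, this is a penalty with constant $\theta+2r\Lambda=(24k+7)\theta=\varepsilon$. Its Lipschitz constant in $x$ is at most $\delta/2+2r\le\delta$. Moreover,
$$F(\cdot,t(\pi))+g_0(\cdot,\pi)+g(\cdot,\pi)=\varphi_\pi+2r\|\cdot-\xi(\pi)\|,$$
and $\xi(\pi)$ is an $r$-sharp minimizer of this function. The proof is complete.
\end{proof}

The following corollary is the form in which the principle will be used.

\begin{corollary}\label{cor-par}
Let $C$ and $F$ satisfy (i) and (ii) of Theorem \ref{principle}, let $Q\subset\R^k$ be a compact box, and let $\varepsilon,\delta>0$. There are a function $g:X\times Q\to\R$ and a Lipschitz map $\xi:Q\to C$ such that $g$ is convex and $\delta$-Lipschitz in $x$, $g$ is $\varepsilon$-Lipschitz in $t$, and
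\begin{equation}\label{sharp}
F(x,t)+g(x,t)\ge F(\xi(t),t)+g(\xi(t),t)+r\|x-\xi(t)\|,\qquad\forall x\in C,\ t\in Q .
\end{equation}
The constant $r>0$ depends only on $k$, $L$, $\varepsilon$ and $\delta$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{principle} with $D=Q$, the identity map, and $g_0=0$. The sharp minimizers depend on $t$ in a Lipschitz way by Lemma \ref{lem-sharp}.
\end{proof}

\section{High Robustness After a Small Perturbation}\label{section5}

In this section, we apply Corollary \ref{cor-par} to the Chebyshev scalarization of \eqref{prb}, with the reference point as the parameter.

\subsection{The Perturbation Theorem}

Theorem \ref{main} is the main result of the paper. In parts (i) and (ii), the solution concepts refer to the perturbed objectives.

\begin{theorem}\label{main}
For every $p\ge2$ and $\varepsilon\in(0,1]$ there is $r=r(p,\varepsilon)>0$ with the following property. Let $\Omega$ be a nonempty bounded closed convex subset of a Hilbert space, and let $f_1,\ldots,f_p:\Omega\to\R$ be convex and $L$-Lipschitz, where $L>0$. Then there are $\varepsilon L$-Lipschitz functions $\psi_1,\ldots,\psi_p:\Omega\to\R$ and a compact set $S\subseteq\Omega$ such that the problem
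\begin{equation}\label{pert}
\min\ \tilde f(x):=f(x)+\psi(x)\quad\text{s.t.}\quad x\in\Omega
\end{equation}
has the following properties.
\begin{itemize}
\item[(i)] Every properly efficient solution with bound $M$ is $\dfrac{rL}{M+2}$-highly robust.
\item[(ii)] A feasible point is highly robust if and only if it is properly efficient.
\item[(iii)] For every $x\in\Omega$ there is $x'\in S$ with $\tilde f_i(x')\le\tilde f_i(x)-rL\|x-x'\|$ for all $i$. In particular, $S$ contains all weakly efficient solutions of \eqref{pert}.
\item[(iv)] For all $\bar x\in S$ and $x\in\Omega$,
$$rL\|x-\bar x\|\le\max\big(\tilde f(x)-\tilde f(\bar x)\big)+\osc\big(\tilde f(x)-\tilde f(\bar x)\big).$$
\item[(v)] Every point of $S$ is weakly efficient for the original problem $(P_u)$ in some scenario with $\|u_i\|\le\varepsilon L$ for all $i$.
\end{itemize}
\end{theorem}
\begin{proof}
After dividing the objectives by $L$, we may assume that $L=1$. Put $\alpha:=\varepsilon/4$. For $x\in\Omega$ and $t\in\R^{p-1}$, with the convention $t_p:=0$, define
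$$F(x,t):=\max_{1\le i\le p}\big(f_i(x)-t_i\big),\qquad d(x):=\big(f_i(x)-f_p(x)\big)_{i=1}^{p-1}.$$
The function $F$ is continuous, convex, and $1$-Lipschitz in $t$. Choose a compact box $Q\supseteq d(\Omega)$. Corollary \ref{cor-par} provides $g$, $\xi$ and $r=r(p,\varepsilon)$ satisfying \eqref{sharp}, where $g$ is $\alpha$-Lipschitz in $x$ and $\alpha p^{-3/2}$-Lipschitz in $t$. Define
$$G(x):=g(x,d(x)),\qquad\psi_i:=\alpha\Big(\frac1p\sum_{j=1}^pf_j-f_i\Big)+G,\qquad S:=\{x\in\Omega:\ \xi(d(x))=x\}.$$
Since $d$ is $2\sqrt p$-Lipschitz, each $\psi_i$ has Lipschitz constant at most $2\alpha+\alpha+2\alpha/p\le\varepsilon$. The set $S$ is closed and is contained in $\xi(Q)$, so it is compact.

Fix $\bar x,x\in\Omega$ and put
$$t:=d(\bar x),\qquad\Delta:=f(x)-f(\bar x),\qquad\tilde\Delta:=\tilde f(x)-\tilde f(\bar x).$$
We compare $\max\tilde\Delta$ with the increment of the scalarized function,
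$$A:=F(x,t)+g(x,t)-F(\bar x,t)-g(\bar x,t)=\max\Delta+g(x,t)-G(\bar x).$$
Since $\|d(x)-t\|\le\sqrt p\,\osc\Delta$, we have $|g(x,t)-G(x)|\le(\alpha/p)\osc\Delta$. On the other hand,
$$\max\tilde\Delta=\max\Delta+G(x)-G(\bar x)-\alpha\Big(\max\Delta-\frac1p\sum_{j=1}^p\Delta_j\Big),$$
and the last bracket lies between $\frac1p\osc\Delta$ and $\osc\Delta$. Hence
$$\max\tilde\Delta\le A\le\max\tilde\Delta+\Big(\alpha+\frac\alpha p\Big)\osc\Delta .$$
As $\osc\tilde\Delta=(1-\alpha)\osc\Delta$ and $\alpha\le1/4$, this gives
\begin{equation}\label{compare}
\max\tilde\Delta\le A\le\max\tilde\Delta+\osc\tilde\Delta .
\end{equation}

To prove (iii), take $x=\xi(d(\bar x))$. Then \eqref{sharp} gives $A\le-r\|x-\bar x\|$, and so $\max\tilde\Delta\le-r\|x-\bar x\|$ by \eqref{compare}. Thus, from any starting point $x^0\in\Omega$, the sequence $x^{n+1}:=\xi(d(x^n))$ satisfies
$$\tilde f_i(x^{n+1})\le\tilde f_i(x^n)-r\|x^{n+1}-x^n\|,\qquad i=1,\ldots,p .$$
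Since $\tilde f$ is bounded, this is a Cauchy sequence. Its limit $x'$ belongs to $S$ by continuity, and summing the inequalities gives $\tilde f_i(x')\le\tilde f_i(x^0)-r\|x^0-x'\|$. If $x^0$ is weakly efficient, this forces $x^0=x'\in S$.

If $\bar x\in S$, then $\bar x=\xi(t)$, and \eqref{sharp} gives $A\ge r\|x-\bar x\|$ for every $x\in\Omega$. Together with \eqref{compare}, this proves (iv).

Let $\bar x$ be properly efficient for \eqref{pert} with bound $M$. Then $\bar x\in S$ by (iii), and $\osc\tilde\Delta\le(1+M)\max\tilde\Delta$ by \eqref{proper}. So (iv) yields
$$r\|x-\bar x\|\le(M+2)\max\tilde\Delta,\qquad\forall x\in\Omega .$$
Proposition \ref{prop} now gives (i). Since $\tilde f$ is Lipschitz, the same proposition gives the remaining implication in (ii).

Finally, each $\bar x\in S$ minimizes $F(\cdot,t)+g(\cdot,t)$ on $\Omega$, where $t=d(\bar x)$. The function $g(\cdot,t)$ is convex and $\alpha$-Lipschitz on $X$. By the subdifferential sum rule, $\bar x$ minimizes $F(\cdot,t)-\langle v,\cdot\rangle$ on $\Omega$ for some $v$ with $\|v\|\le\alpha$. This means that $\max_i(\Delta_i-\langle v,x-\bar x\rangle)\ge0$ for all $x\in\Omega$. Hence (v) holds with $u_1=\cdots=u_p=v$.
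\end{proof}

Adding constants to the $\psi_i$ changes none of the conclusions. We may therefore also assume that $|\psi_i|\le\varepsilon L\diam\Omega$, so that the objective values change little.

The next corollary shows that the highly robust solutions of \eqref{pert} are plentiful.

\begin{corollary}\label{cor-dense}
In the setting of Theorem \ref{main}, the following statements hold.
\begin{itemize}
\item[(i)] Let $\lambda_i>0$ with $\sum_{i=1}^p\lambda_i=1$. Then $\sum_i\lambda_i\tilde f_i$ attains its minimum on $\Omega$, and every minimizer is a $\big(\frac12rL\min\lambda\big)$-highly robust solution of \eqref{pert}.
\item[(ii)] The highly robust solutions of \eqref{pert} are norm dense in its efficient set.
\end{itemize}
\end{corollary}
\begin{proof}
(i) The minimum over the compact set $S$ is attained, and it is the minimum over $\Omega$ by Theorem \ref{main}(iii). At a minimizer we have $\sum_i\lambda_i\tilde\Delta_i\ge0$ for every feasible point. This gives \eqref{proper} with $M=1/\min\lambda-1$, and $M+2\le2/\min\lambda$.

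(ii) Let $\bar x$ be efficient, so that $\bar x\in S$. For $\nu>0$, the function
$$H_\nu(x):=\max\big(\tilde f(x)-\tilde f(\bar x)\big)+\nu\sum_{i=1}^p\big(\tilde f_i(x)-\tilde f_i(\bar x)\big)$$
attains its minimum over $\Omega$ at some $x_\nu\in S$, as in (i). For $x\in\Omega$ and $z:=\tilde f(x)-\tilde f(x_\nu)$,
$$0\le H_\nu(x)-H_\nu(x_\nu)\le\big(1+\nu(p-1)\big)\max z+\nu\min z .$$
So $x_\nu$ is properly efficient, and hence highly robust. Let $x^*\in S$ be a cluster point of $x_\nu$ as $\nu\downarrow0$. Since $H_\nu(x_\nu)\le H_\nu(\bar x)=0$, we get $\max(\tilde f(x^*)-\tilde f(\bar x))\le0$. Efficiency of $\bar x$ gives $\tilde f(x^*)=\tilde f(\bar x)$, and Theorem \ref{main}(iv) gives $x^*=\bar x$.
\end{proof}

\begin{remark}
The shape of the uncertainty sets plays no role. A properly efficient solution of \eqref{pert} with bound $M$ is efficient for all scenarios in $\mathcal U_1\times\cdots\times\mathcal U_p$, whenever the sets $\mathcal U_i$ lie in the open ball of radius $rL/(M+2)$ about the origin. This covers small balls, ellipsoids and polytopes. For weakly compact $\mathcal U_i$, efficiency in all scenarios implies set-based and worst-case robust efficiency \cite[Theorem 4]{rah}, so the solution has these properties as well.
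\end{remark}

\subsection{The Role of the Assumptions}

Ekeland's principle requires no convexity. The following example shows that Theorem \ref{main} does require it, even for two objectives and one variable.

\begin{example}\label{ex2}
Let $\Omega:=[-3,3]$, and let $f:\Omega\to\R^2$ be the piecewise affine map with nodes
$$f(-3)=(-1,2),\quad f(-1)=(1,-2),\quad f(0)=(1,1),\quad f(1)=(-2,1),\quad f(3)=(2,-1).$$
Let $\psi_1,\psi_2$ be any $0.01$-Lipschitz functions, normalized by $\psi(0)=0$, and put $\tilde f:=f+\psi$. For $a,b\in[-1,1]$, write $w:=\psi(2+b)-\psi(-2+a)$. The equation $\tilde f(-2+a)=\tilde f(2+b)$ is equivalent to
$$(a,b)=-\tfrac13\,(w_1+2w_2,\ 2w_1+w_2).$$
The right-hand side is a continuous map from $[-1,1]^2$ into $[-0.06,0.06]^2$, so Brouwer's theorem gives a solution. Thus two distinct points have the same image $z$, and $|z_i|\le0.15$.

All chords of the curve $\tilde f([-3,-1])$, and all chords of the curve $\tilde f([1,3])$, have slopes in $[-3,-\frac13]$. Both curves pass through $z$. For $x\in[-1,1]$, we have $\max(\tilde f(x)-z)\ge0.82$ and $-\min(\tilde f(x)-z)\le2.18$. Hence both points are properly efficient with bound $3$. They have the same image, so neither is isolated efficient, and neither is highly robust.
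\end{example}

\begin{remark}
Theorem \ref{main} has the following limits. First, it does not assert that $\tilde f$ is convex, or that its improperly efficient solutions can be eliminated. Second, the constant $r(p,\varepsilon)$ is computable from Step 1 of the proof of Theorem \ref{principle}, but that recursion makes it very small, and its optimal order is left open. Third, the inner product is needed for Theorem \ref{select}. The result carries over to Banach spaces with an equivalent Hilbert norm, in particular to all finite-dimensional spaces, with $r$ depending also on the constant of equivalence. We do not know whether it holds in every Banach space.
\end{remark}

\end{document}
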